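# Fairness and Consensus in Opinion Models: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an opinion transition system, the agents of a directed influence graph revise their opinions one edge at a time. Aranda, Betancourt, Díaz and Valencia proved that $n$ agents converge to consensus if the graph is strongly connected, the influences (static or dynamic) stay in a fixed closed subinterval of $(0,1)$, and the run is $m$-bounded fair with $m\ge n-1$. We prove this theorem in three short steps, using the known correspondence between averaging and the voter model. An opinion is read as the probability of voting yes, and each fair stretch of the run has at least a fixed chance of making the vote unanimous. No extreme opinions, path estimates or matrix products are needed. Under the same assumptions on the graph and the influences, the proof requires only $m\ge\lfloor n/2\rfloor$. This settles the open case $m=n-2$ for $n\ge3$. For every $n\ge4$, a counter-example shows that the bound $\lfloor n/2\rfloor$ cannot be lowered.

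**Keywords:** Social networks, fairness, DeGroot, consensus, voter model

## 1 Introduction

People in a social network adjust their views as they hear from their contacts, and a basic question is whether these adjustments lead to agreement. The DeGroot model [4] studies the question by representing opinions as numbers in $[0,1]$ that all agents average in simultaneous rounds.

Aranda, Betancourt, Díaz and Valencia [1] proposed an asynchronous version, called *opinion transition systems (OTS)*. At each step one agent listens to one other agent, along an edge of an influence graph. Performing every edge infinitely often does not guarantee consensus, so they introduced *$m$-bounded fairness*. It asks that, infinitely often, the run go through $m$ consecutive windows of a fixed length, each containing every edge.

Their main theorem concerns strongly connected graphs on $n$ agents whose influences, possibly dynamic, stay in a closed subinterval of $(0,1)$. It states that every $m$-bounded fair run with $m\ge n-1$ converges to consensus. Their proof follows the largest and smallest opinions through fourteen auxiliary statements. A recent derivation of the static case [9] uses products of stochastic matrices and Hajnal's ergodicity criterion.

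In this paper, we give a short, self-contained proof of the full theorem. Instead of moving a fraction $\alpha$ of the way towards the speaker, the listener *copies* the speaker's yes-or-no vote with probability $\alpha$. The opinions are then the expected votes. During $m$ complete windows, a lucky sequence of coin tosses lets the majority win over everybody. Such luck eventually occurs, and unanimous votes never change. The passage from opinions to votes is known [8, 10, 13]. Our contribution is to see that it reduces the fairness theorem to counting the members of one growing set.

The minority has at most $\lfloor n/2\rfloor$ members, so the same proof gives the theorem for all $m\ge\lfloor n/2\rfloor$. For $n\ge3$ this includes the case $m=n-2$, left open in the technical report [1]. We also show that, for every $n\ge4$, consensus can fail on a path when $m=\lfloor n/2\rfloor-1$.

**Organization.** Section 2 recalls the model with static influence. Section 3 introduces votes, states the consensus theorem and shows that its bound is optimal. Section 4 extends the theorem to dynamic influence, and Section 5 compares the proof with earlier ones. Appendix A gives the complete proof, which covers both theorems at once.

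## 2 The Model

The definitions in this section are those of [1].

### 2.1 Opinion Transition Systems

**Definition 1 (Influence Graph).** An *influence graph* $G=(A,E,I)$ consists of agents $A=\{1,\dots,n\}$ with $n>1$, a set $E$ of directed edges between distinct agents, and weights $I:E\to(0,1]$. It is *puppet free* if all its weights are less than $1$. It is *strongly connected* if every agent has a directed path to every other.

A *state of opinion* is a vector $B\in[0,1]^A$, where $B[a]$ is the opinion of agent $a$. In an edge $(i,j)$, we call $i$ the *speaker* and $j$ the *listener*.

**Definition 2 (OTS).** An OTS $M=(G,B_{\mathrm{init}},\to)$ consists of an influence graph, an initial state and the following transitions. Performing the *action* $(i,j)\in E$ in state $B$ leads to the state $B'$ with

$$B'[j]=(1-\alpha)\,B[j]+\alpha\,B[i],\qquad B'[a]=B[a]\ \text{ for } a\ne j, \tag{1}$$

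where $\alpha=I(i,j)$.

### 2.2 Runs, Consensus and Fairness

**Definition 3 (Runs and Consensus).** A *run* is an infinite sequence of transitions $B_0\xrightarrow{e_0}B_1\xrightarrow{e_1}\cdots$ with $B_0=B_{\mathrm{init}}$. It is determined by its word $e_0e_1\cdots$. It *converges to consensus* if there is a number $c$ such that $B_t[a]\to c$ for every $a\in A$.

**Definition 4 ($m$-bounded fairness).** Let $m,k\ge1$. A *complete $k$-window* is a block of $k$ consecutive actions in which every edge of $E$ occurs. A *complete $(m,k)$ multi-window* is a block of $m$ consecutive complete $k$-windows. A run is *$(m,k)$-fair* if every suffix of its word contains a complete $(m,k)$ multi-window. It is *$m$-bounded fair* if it is $(m,k)$-fair for some $k$.

The gaps between multi-windows may be arbitrarily long.

## 3 Opinions, Votes and Consensus

### 3.1 Opinions as Expected Votes

Suppose that each agent holds a *vote* in $\{0,1\}$, initially equal to $1$ with probability given by the agent's opinion. When an action of influence $\alpha$ is performed, the listener copies the speaker's vote with probability $\alpha$. The probabilities of voting $1$ then evolve exactly by (1).

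**Example 5.** Take two agents with opinions $B[1]=0$ and $B[2]=1/2$, and perform $(1,2)$ with influence $1/2$. Afterwards, agent 2 votes $1$ only if it did so before and did not copy. This has probability $1/4$, which is its new opinion according to (1).

The advantage of votes is that they can agree exactly after finitely many steps, and then they stop changing.

### 3.2 Consensus Theorem

**Theorem 6 (Consensus under $m$-bounded fairness).** *Let $M$ be an OTS whose influence graph has $n$ agents and is strongly connected and puppet free. Every $m$-bounded fair run of $M$ with $m\ge\lfloor n/2\rfloor$ converges to consensus.*

**Remark 7.** Since $n-1\ge\lfloor n/2\rfloor$, Theorem 6 contains the theorem of [1, Section 4.1]. It covers $m=n-2$ whenever $n\ge3$.

The proof is in Appendix A, and the intuition is as follows. Suppose that, throughout a multi-window, listeners happen to copy exactly those speakers who hold the initial majority vote. The majority then loses nobody, and it gains a member in each window until the vote is unanimous. Only a fixed number of coins must fall the right way, so this almost surely happens in one of the infinitely many multi-windows. The consensus value is the probability that the final vote is $1$.

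Fewer windows do not suffice in general.

**Proposition 8.** *For every $n\ge4$, there is an OTS with a strongly connected, puppet-free graph on $n$ agents and an $(\lfloor n/2\rfloor-1)$-bounded fair run that does not converge to consensus.*

We prove this by extending the four-agent construction of [1, Section 4.1].

**Construction 9 (Counter-Example for $m=\lfloor n/2\rfloor-1$).** Put $h=\lfloor n/2\rfloor$. Take the path with edges $(a,a+1)$ and $(a+1,a)$ for $1\le a<n$, all of influence $1/2$. Agents $1,\dots,h$ start with opinion $0$, and the others with opinion $1$.

Call an agent *low* if its opinion is below $1/3$, and *high* if it is above $2/3$. Call a state *$r$-split* if the first $r$ agents are low and the last $r$ are high. The initial state is $h$-split.

Let the word $u$ list every edge $(i,j)$ once, in non-decreasing order of $\min(j,n+1-j)$. If $2\le r\le h$ and $u$ is performed from an $r$-split state, then the state is $(r-1)$-split throughout and at the end. Indeed, agents $1,\dots,r-1$ listen only to agents $1,\dots,r$, and they finish their updates before agent $r$ makes any. They therefore average only low opinions. The other end of the path is symmetric.

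*Process:* Starting from an $h$-split state, repeat the following steps forever.

1. Perform $u^{h-1}$. The state stays $1$-split.
2. For $a=1,\dots,h-1$ in turn, repeat $(a,a+1)$ until agent $a+1$ is low.
3. For $a=n,\dots,n-h+2$ in turn, repeat $(a,a-1)$ until agent $a-1$ is high.

Each loop in step 2 terminates, because the speaker is low and each repetition halves the listener's distance to it. Step 3 is symmetric. These two steps change only agents $2,\dots,h$ and $n-h+1,\dots,n-1$, respectively, so they restore an $h$-split state.

The resulting word contains $u^{h-1}$ infinitely often, so the run is $(h-1,|E|)$-fair. Yet agent $1$ is always low and agent $n$ is always high. ∎

## 4 Dynamic Influence

The strength of an influence may also depend on the current opinions.

**Definition 10 (Dynamic OTS, Bounded Influence [1]).** A *dynamic OTS (DOTS)* has a weight function $I:E\times[0,1]^A\to[0,1]$, and its transitions are given by (1) with $\alpha=I((i,j),B)$. It has *bounded influence* if all values of $I$ lie in an interval $[I_L,I_U]$ with $0<I_L\le I_U<1$.

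Runs, consensus and fairness are defined as before.

**Theorem 11 (Consensus with bounded influence).** *Let $M$ be a DOTS with bounded influence whose graph has $n$ agents and is strongly connected. Every $m$-bounded fair run of $M$ with $m\ge\lfloor n/2\rfloor$ converges to consensus.*

Restricting to $m\ge n-1$ gives the main theorem of [1, Section 5]. Theorem 6 is also a special case, since the finitely many weights of a puppet-free graph lie in a closed subinterval of $(0,1)$.

Dynamic influence costs nothing in our proof. The run is fixed before any coin is tossed, so the influences it uses are just a sequence of numbers. They depend on the opinions and never on the random votes.

## 5 Conclusions and Related Work

We derived consensus under $m$-bounded fairness, for strongly connected graphs with bounded influence, from the fact that a majority can win a vote in $\lfloor n/2\rfloor$ complete windows. For every $n\ge4$, this is the least number of windows that works for all such systems on $n$ agents.

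The proof in [1] bounds opinions after one step, after many steps, along a path and across the network. It then accumulates decrements of the maximum opinion to reach a contradiction, and it reworks these bounds for dynamic influence. Paz, Knight, Ramírez, Rocha and Valencia [9, Corollary 4.9] recover the static theorem, with $m\ge n-1$, inside a much more general framework. They use cumulative influence matrices and a broadcast theorem based on Hajnal's criterion for weak ergodicity [5].

The shortest alternative we know is to adapt the classical argument for time-varying averaging, due to Tsitsiklis [11] and presented in [2] (see also [7]). It shows that the extreme opinions are monotone, propagates a geometrically decaying bound on opinions through a growing set of agents, and deduces that the gap between the extremes contracts. We keep its combinatorial core, a set that gains a member in each window, and dispense with the three estimates around it. Our set is simply the set of agents with a given vote, and the only inequality involving opinions is the last line of the proof. The price is the use of independent coins and linearity of expectation. Dividing the agents into two camps, one of which spreads over the other, is also a familiar device; see, e.g., [12].

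The voter model goes back to Clifford and Sudbury [3] and Holley and Liggett [6], and its expectations are known to follow the DeGroot model [8, Section 2.2]. The closest work in method is that of Weber, Theisen and Motsch [13], who deduce consensus for continuous-time averaging on a fixed graph from the absorption of a copying process. Parasnis, Verma, Franceschetti and Touri [10] relate the ergodicity of time-varying averaging to almost sure agreement in such a process. We use no result from these works, but the idea of replacing averaging by copying belongs to this literature. To our knowledge, its application to $m$-bounded fairness and the optimal bound $\lfloor n/2\rfloor$ for that notion are new.

## A Proof of Consensus

We prove Theorem 11, and with it Theorem 6. Fix an $(m,k)$-fair run $B_0\xrightarrow{e_0}B_1\xrightarrow{e_1}\cdots$ with $m\ge\lfloor n/2\rfloor$. Put $\delta=\min(I_L,1-I_U)>0$. The influences $\alpha_t=I(e_t,B_t)$ are fixed numbers in $[\delta,1-\delta]$.

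**Step 1. Opinions are expected votes.** Give each agent $a$ a random vote $X_0[a]\in\{0,1\}$ with mean $B_0[a]$. At time $t$, with $e_t=(i,j)$, toss a fresh independent coin: with probability $\alpha_t$ agent $j$ copies the vote of $i$, and otherwise nothing changes. The resulting votes $X_t$ satisfy

$$\mathbb E X_{t+1}[j]=(1-\alpha_t)\,\mathbb E X_t[j]+\alpha_t\,\mathbb E X_t[i].$$

This is rule (1), so $\mathbb E X_t=B_t$ for all $t$.

**Step 2. Whatever happened before it, a complete $(m,k)$ multi-window ends in unanimity with probability at least $\delta^{mk}$.** Let $v$ be a vote held by at least half of the agents at its start. Consider the sequence of $mk$ coin outcomes in which each listener copies if and only if the speaker currently votes $v$. It has probability at least $\delta^{mk}$, and along it nobody abandons $v$. If some agent does not vote $v$ at the start of a window, strong connectivity gives an edge $(i,j)$ where $i$ votes $v$ and $j$ does not. The window contains this edge, so $j$ votes $v$ by its end. At most $\lfloor n/2\rfloor\le m$ agents have to be won over, so the $m$ windows win them all.

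**Step 3. Unanimity gives consensus.** Unanimous votes never change, and fairness provides infinitely many disjoint complete multi-windows. By Step 2, the probability that the votes are not unanimous after $r$ of them is at most $(1-\delta^{mk})^r$. Hence the votes almost surely become unanimous, with some value $V\in\{0,1\}$. For every agent $a$ and every time $t$ after the first $r$ of these multi-windows, Step 1 gives

$$\bigl|B_t[a]-\mathbb E V\bigr|\;\le\;\Pr\bigl(X_t[a]\ne V\bigr)\;\le\;(1-\delta^{mk})^r .$$

Thus every opinion converges to $\mathbb E V$. ∎
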